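# Seeing Whole Loss Functions Saves No Samples in Convex or Nonconvex Stochastic Optimization under Bounded Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** A learner that sees each sampled loss function in full can reuse its data without limit, so it might need far fewer samples than a one-pass gradient method. Foster et al. (2019) showed that, when every loss is convex, the number of samples needed to find a stationary point depends only logarithmically on smoothness. They asked whether convexity of the individual losses can be removed. We first show that it cannot. Even if the expected loss is convex and the gradient variance is an arbitrarily small positive number, every learner needs as many samples as accelerated gradient descent needs steps. Next, we show that the same construction determines the dimension-free sample complexity of nonconvex optimization up to universal constants. It is $\Theta(\epsilon^{-4})$ under bounded variance and $\Theta(\epsilon^{-3})$ under mean-squared smoothness. Finally, we give an algorithm that recovers the logarithmic dependence for a convex expected loss with nonconvex individual losses, provided that the gradient noise is bounded uniformly over the parameter space.

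## 1 Introduction

### 1.1 Background

The cost of optimizing an expected loss $F(x)=\mathbb E[f(x;z)]$ can be measured in two ways. The *stochastic first-order oracle (SFO) complexity* counts stochastic gradient evaluations. The *sample complexity* counts examples $z$ when the learner receives each entire function $f(\cdot;z)$ and has unlimited computation. The second measure covers multi-epoch training, proximal methods, and exact empirical risk minimization (ERM).

SFO complexity is well understood when $F$ is $L$-smooth and the gradient variance is at most $\sigma^2$. Suppose that $F$ is convex and has a minimizer of norm at most $R$. Accelerated stochastic approximation reaches excess risk $\epsilon$ with
$$O\big(\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2\big)\tag{1.1}$$
evaluations [11]. Recursive regularization reaches gradient norm $\epsilon$ with
$$O\big(\sqrt{LR/\epsilon}\,\log(LR/\epsilon)+(\sigma^2/\epsilon^2)\log^3(e+\sigma/\epsilon)\big)\tag{1.2}$$
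evaluations [1, 8]. For nonconvex $F$ with initial gap $\Delta$, stochastic gradient descent (SGD) [9] and, under mean-squared smoothness, SPIDER [7] reach gradient norm $\epsilon$ with respectively
$$O\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}\Big)\quad\text{and}\quad O\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big)\tag{1.3}$$
evaluations. Arjevani et al. [2] proved that (1.3) is optimal for methods that query each sample at a limited number of points.

Much less is known about sample complexity. Foster et al. [8] proved a lower bound of $\Omega(\sigma^2/\epsilon^2)$ for finding stationary points, and Arora et al. [3] noted that nothing stronger was known for nonconvex problems. The recent lower bounds of Chen et al. [6] allow stored samples to be revisited, but they charge for oracle calls. As discussed in [10], oracle lower bounds do not formally apply to methods that solve subproblems on a mini-batch.

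### 1.2 Motivation

#### 1.2.1 Convex expected loss with nonconvex individual losses

Bound (1.2) requires only that $F$ be convex. When every $f(\cdot;z)$ is also convex, Foster et al. [8] showed that $O((\sigma^2/\epsilon^2)\log^3(LR/\epsilon))$ samples suffice. This improves the dependence on $L$ exponentially. They asked whether the extra convexity assumption can be removed [8, Section 4]. Our first motivation is to answer this question.

#### 1.2.2 Reuse of samples in nonconvex optimization

Mini-batch SGD attains the first bound in (1.3) with $K\asymp L\Delta/\epsilon^2$ steps and a fresh batch of size $b\asymp1+\sigma^2/\epsilon^2$ at each step. The lower bound in [8] accounts for only one such batch. Our second motivation is to decide whether all $Kb$ examples are needed.

### 1.3 Contribution

Table 1 summarizes our results. They hold for every $\sigma>0$.

**Table 1.** Dimension-free sample complexity. Only $\widetilde\Theta$ hides logarithmic factors.

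| Expected loss, criterion | Noise condition | Earlier lower bound | This paper |
|---|---|---|---|
| Convex, gradient norm | Bounded variance | $\sigma^2/\epsilon^2$ | $\widetilde\Theta(\sqrt{LR/\epsilon}+\sigma^2/\epsilon^2)$ |
| Convex, excess risk | Bounded variance | $\sigma^2R^2/\epsilon^2$ | $\Theta(\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2)$ |
| Nonconvex, gradient norm | Bounded variance | $\sigma^2/\epsilon^2$ | $\Theta(L\Delta/\epsilon^2+L\Delta\sigma^2/\epsilon^4)$ |
| Nonconvex, gradient norm | Also mean-squared smooth | $\sigma^2/\epsilon^2$ | $\Theta(L\Delta/\epsilon^2+L\Delta\sigma/\epsilon^3+\sigma^2/\epsilon^2)$ |
| Convex, gradient norm | Uniformly bounded | $\sigma^2/\epsilon^2$ | $O((1+\sigma^2/\epsilon^2)\log^3(LR/\epsilon))$ |

#### 1.3.1 Convexity of the individual losses cannot be removed

The first row answers the question of [8] in the negative, for every learning rule. The last row shows that the assumption can be replaced: it suffices to exchange the supremum and the expectation in the variance bound.

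#### 1.3.2 Oracle lower bounds become sample lower bounds

The new lower bounds all follow from one lifting lemma (Lemma A.3). It turns a smooth probabilistic zero-chain, the standard tool for oracle lower bounds [2, 4, 13], into a statistical learning problem. It loses only a constant factor in the number of samples and adds arbitrarily little variance.

## 2 Stochastic Optimization and Learners

### 2.1 Sample complexity

Let $\|\cdot\|$ be the Euclidean norm and $[n]:=\{1,\dots,n\}$. A problem consists of a known loss $f\colon\mathbb R^d\times Z\to\mathbb R$ and an unknown distribution $\mathcal D$ on $Z$. The expected loss is $F(x):=\mathbb E_{z\sim\mathcal D}[f(x;z)]$. A *learner* is any randomized measurable map from $n$ independent examples to a point $\hat x\in\mathbb R^d$. It therefore has all the information supplied by the global stochastic oracle of [8].

For a class of problems, let $N_{\rm grad}$ be the least $n$ such that, for every $d$ and $f$, some learner achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ for all admissible $\mathcal D$. We define $N_{\rm risk}$ in the same way using $\mathbb E[F(\hat x)]-\inf F\le\epsilon$.

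### 2.2 Learners

#### 2.2.1 Conditions

The following conditions are in force throughout.

- **(C1)** Each $f(\cdot;z)$ is continuously differentiable, $\mathbb E[\nabla f(x;z)]=\nabla F(x)$, and $\nabla F$ is $L$-Lipschitz.
- **(C2)** $\sup_x\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$.

#### 2.2.2 Implicit extragradient learner

Algorithm 1 is the learner for our upper bound. Its outer loop is the recursive regularization of [1, 8]. Its inner loop is an extragradient, or optimistic, update [12, 14], in which the look-ahead point is found by minimizing a regularized sampled loss.

**Algorithm 1** (parameters $\lambda>0$ and integers $J,m\ge1$)

1. Set $c_0:=0$ and $\lambda_j:=2^j\lambda$.
2. For $j=0,\dots,J$, put $f_j(x;z):=f(x;z)+\sum_{i=0}^j\frac{\lambda_i}2\|x-c_i\|^2$ and do the following.
   - Draw $z_0$ and choose $x_1\in\arg\min_x f_j(x;z_0)$.
   - For $t=1,\dots,m-1$, draw $z_t'$ and $z_t$, put $\eta_t:=1/(\lambda_jt)$, and set
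   $$y_t\in\arg\min_y\Big\{f_j(y;z_t')+\frac{\|y-x_t\|^2}{2\eta_t}\Big\},\qquad x_{t+1}:=x_t-\eta_t\nabla f_j(y_t;z_t).$$
   - Set $c_{j+1}:=x_m$.
3. Output $c_{J+1}$.

#### 2.2.3 Assumptions

Each result uses some of the following assumptions.

- **(A1)** $F$ is convex and has a minimizer $x^\star$ with $\|x^\star\|\le R$.
- **(A2)** $F(0)-\inf F\le\Delta$.
- **(A3)** (Mean-squared smoothness) $\mathbb E\|\nabla f(x;z)-\nabla f(y;z)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
- **(A4)** (Uniformly bounded noise) $\mathbb E\sup_x\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$.

## 3 Our Results

The following theorem is proved in Appendix A.

**Theorem 3.1.** *There is a universal constant $c\in(0,1)$ such that the following hold under (C1) and (C2) for all $L,R,\Delta,\sigma,\epsilon>0$. All implied constants are universal.*

*(i) [Convex expected loss] Under (A1), with or without (A3),*
$$N_{\rm grad}=\Omega\Big(\sqrt{\frac{LR}\epsilon}+\frac{\sigma^2}{\epsilon^2}\Big)\quad\text{if }\epsilon\le cLR,$$
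$$N_{\rm risk}=\Theta\Big(\sqrt{\frac{LR^2}\epsilon}+\frac{\sigma^2R^2}{\epsilon^2}\Big)\quad\text{if }\epsilon\le cLR^2.$$
*The first bound matches (1.2) up to logarithmic factors.*

*(ii) [Nonconvex expected loss] Let $\epsilon\le c\sqrt{L\Delta}$. Under (A2),*
$$N_{\rm grad}=\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}\Big).$$
*Under (A2) and (A3),*
$$N_{\rm grad}=\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big).$$

*(iii) [Uniformly bounded noise] Assume (A1), (A4), and $\epsilon\le LR$. Algorithm 1 with*
$$\lambda=\frac\epsilon{4R},\qquad J=\Big\lceil\log_2\frac{4LR}\epsilon\Big\rceil,\qquad m=\Big\lceil\frac{48(4J+1)^2\sigma^2}{\epsilon^2}\Big\rceil$$
*achieves $\mathbb E\|\nabla F(c_{J+1})\|\le\epsilon$ using $O(J+J^3\sigma^2/\epsilon^2)$ examples.*

### 3.1 Convex expected loss with nonconvex individual losses

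If $\sigma=0$, one example reveals $\nabla F$. Theorem 3.1(i) shows that, for any $\sigma>0$, the sample complexity is at least of order $\sqrt{LR/\epsilon}$. Up to a logarithmic factor, this is the complexity of optimization with exact gradients [5, 8]. The exponential advantage found in [8] therefore disappears when the individual losses may be nonconvex.

Strong convexity of $F$ does not restore it. Add $\mu\|x\|^2/2$ to every loss, where $\mu=\epsilon/R$, and call the new expected loss $F_\mu$. Its minimizer has norm at most $R$, so
$$\|\nabla F(x)\|\le\|\nabla F_\mu(x)\|+\mu\|x\|\le2\|\nabla F_\mu(x)\|+\epsilon.$$
Hence, strongly convex problems with a large condition number $\kappa$ require $\Omega(\sqrt\kappa)$ examples. With convex individual losses, the dependence is $O(\log^3\kappa)$ [8].

### 3.2 Reuse of samples

The first bound in Theorem 3.1(ii) is the product $Kb$ from Section 1.2.2. In the worst case, no learner can save more than a constant factor over drawing a fresh batch at every step.

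The reason is as follows. The hard expected loss is a chain along directions $u_1,\dots,u_T$, all determined by one hidden bit string. Each direction is a tensor power of the previous one, so each is more sensitive to the string than the previous one.

An example reveals the string with a tiny fraction of its bits erased. This is enough to compute the gradient accurately at any *fixed* point $x$. If $x$ is correlated with $u_t$, the revealed bits filter out the rest of $x$, and a tensor power of what remains gives $u_{t+1}$. However, a few bits are erased in all the examples, and they suffice to hide $u_T$.

The use of coordinates missed by an entire sample goes back to Shalev-Shwartz et al. [15], who used it to show that ERM can fail. Here it defeats every learner.

## 4 Conclusion and Future Work

This paper showed that, under bounded variance, full access to the sampled losses does not improve on one-pass gradient methods in the worst case. The conclusion holds up to constants for convex excess risk and nonconvex stationarity, and up to logarithms for convex stationarity. We also showed that uniformly bounded noise restores the logarithmic dependence on smoothness for a convex expected loss.

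Our lower bounds concern dimension-free guarantees, and the dimension of the instances is at least doubly exponential in the chain length. The instances satisfy the moment conditions (C2) and (A3), but we do not claim almost-sure versions of those conditions. It remains to determine the smallest dimension in which Theorem 3.1(i) holds, and whether it survives under pointwise sub-Gaussian noise.

## A Appendix

Derivatives are measured in operator norm. We fix two $C^\infty$ functions on $\mathbb R$.

- The cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,2]$, and equals $0$ on $[3,\infty)$.
- The penalty $\omega$ equals $0$ on $(-\infty,1]$, satisfies $0\le\omega''\le1$, and has $\omega''=1$ on $[3/2,\infty)$.

For $r\ge1$, put
$$\chi_r(x):=\chi(\|x\|/r),\qquad\omega_r(x):=r^2\omega(\|x\|/r).$$
The eigenvalues of $\nabla^2\omega_r(x)$ are $\omega''(s)$ and $\omega'(s)/s$, where $s=\|x\|/r$. They lie in $[0,1]$, and they are at least $1/4$ when $s\ge2$.

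A *chain* of length $T$ and width $\gamma>0$ is a pair of $C^\infty$ functions $g_0,g_1\colon\mathbb R^T\to\mathbb R$ such that, for $\xi\in\{0,1\}$ and $0\le j<T$,
$$|y_i|\le\gamma\ \text{ for all }i>j\quad\Longrightarrow\quad g_\xi(y)=g_\xi(y_1,\dots,y_{j+\xi},0,\dots,0).\tag{A.1}$$
This is a version, for functions, of the probabilistic zero-chains of [2].

### A.1 Lemmas

We first define the hidden directions. Let $M\ge2$ be even and $k:=M^T$. Choose unit vectors $a_0,a_1\in\mathbb R^2$ with $\langle a_0,a_1\rangle=e^{-1/k}$. For $\theta\in\{0,1\}^k$ and $t\in[T]$, put
$$w:=a_{\theta_1}\otimes\cdots\otimes a_{\theta_k}\in W:=(\mathbb R^2)^{\otimes k},\qquad u_t(\theta):=w^{\otimes M^t}\in H_t:=W^{\otimes M^t}.$$
If $d_{\rm H}$ denotes Hamming distance, then
$$\langle u_t(\theta),u_t(\theta')\rangle=\exp\big(-M^t\,d_{\rm H}(\theta,\theta')/k\big).\tag{A.2}$$
The parameter space is $\mathbb R^d:=H_1\oplus\cdots\oplus H_T$. Let $U$ be the matrix with orthonormal columns $u_t=u_t(\theta)$, and let $P:=UU^\top$.

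For a set $E\subset[k]$ of erased bits, let $\Pi_i$ be the identity of $\mathbb R^2$ if $i\in E$, and $\Pi_i:=a_{\theta_i}a_{\theta_i}^\top$ otherwise. Define
$$P_E:=\bigoplus_{t=1}^T(\Pi_1\otimes\cdots\otimes\Pi_k)^{\otimes M^t},\qquad e_E:=u_1(\theta^E),$$
where $\theta^E$ is $\theta$ with the bits in $E$ set to zero. The orthogonal projection $P_E$ and the unit vector $e_E$ are determined by $E$ and the bits outside $E$.

**Lemma A.1.** *Suppose that $E$ contains each index independently with probability $q$. Then, for every fixed $\theta$ and $x$,*
$$\mathbb E\|(P_E-P)x\|^2\le q\|x\|^2,\qquad\mathbb E\|e_E-u_1\|^2\le2Mq.$$

*Proof.* In every factor $\mathbb R^2$ that belongs to bit $i$, use the orthonormal basis $\{a_{\theta_i},a_{\theta_i}^\perp\}$. Both projections are diagonal in the resulting product basis, and both fix $u_1,\dots,u_T$. Every other basis vector has a factor $a_{\theta_i}^\perp$ for some $i$. Such a vector is annihilated by $P$, and it is annihilated by $P_E$ unless $i\in E$. This proves the first bound. By (A.2), $\|e_E-u_1\|^2\le2M|E|/k$, which gives the second. ∎

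The next lemma represents a chain by functions that do not depend on $\theta$.

**Lemma A.2.** *Let $(g_0,g_1)$ be a chain and $r\ge1$. There are $C^\infty$ functions $G_0,G_1\colon\mathbb R^d\times H_1\to\mathbb R$, independent of $\theta$, with the following properties.*

*(a) $G_\xi(Uy,u_1)=g_\xi(y)$ for all $\theta$, $y$, and $\xi$. Moreover, $G_0$ does not depend on its second argument.*

*(b) On $\{(v,e):\|v\|\le3r,\ \|e\|\le1\}$, the derivatives of $G_\xi$ of orders one to three are bounded by $BM^{3\xi}$. The constant $B$ depends only on the chain and $r$, and not on $M$.*

*Proof.* Write $v=(v_1,\dots,v_T)$ with $v_t\in H_t$. Let $\varphi\colon\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\gamma/2]$, and equal to $1$ on $[\gamma,\infty)$. The functions
$$\pi_0(v):=\prod_{i=1}^T\big(1-\varphi(\|v_i\|)\big),\qquad\pi_j(v):=\varphi(\|v_j\|)\prod_{i>j}\big(1-\varphi(\|v_i\|)\big)\quad(j\in[T])$$
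sum to one.

For $j\in[T]$ with $v_j\ne0$, put $\bar v_j:=v_j/\|v_j\|$. We define vectors $D_{t,j}\in H_t$ as follows.

- For $1\le t\le j$, reshape $\bar v_j$ into a matrix $V$ whose rows are indexed by the first $M^t/2$ copies of $W$. Let $D_{t,j}:=VV^\top$, regarded as an element of $H_t$.
- For $1\le j<T$, let $D_{j+1,j}:=\bar v_j^{\otimes M}$.
- Let $D_{1,0}:=e$.

For $0\le j\le T$, let $Y_{j,\xi}(v,e)\in\mathbb R^T$ have coordinates $\langle v_t,D_{t,j}\rangle$ for $t\le\min\{j+\xi,T\}$, and zero afterwards. Set
$$G_\xi(v,e):=\sum_{j=0}^T\pi_j(v)\,g_\xi\big(Y_{j,\xi}(v,e)\big).$$
The term with index $j\ge1$ is taken to be zero when $\|v_j\|\le\gamma/2$, so $G_\xi$ is smooth. The vector $e$ occurs only when $\xi=1$.

(a) Let $v=Uy$ and $e=u_1$, and suppose that $\pi_j(v)\ne0$. Then $|y_i|\le\gamma$ for $i>j$. If $j\ge1$, we also have $\bar v_j=\pm u_j$. In that case $V=\pm ab^\top$ with $a=w^{\otimes M^t/2}$ and $\|b\|=1$, so $VV^\top=u_t$. Since $M$ is even, $\bar v_j^{\otimes M}=u_{j+1}$. Thus $Y_{j,\xi}$ is $y$ truncated after coordinate $j+\xi$. Now (A.1) gives $g_\xi(Y_{j,\xi})=g_\xi(y)$.

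(b) On $\{\|v_j\|\ge\gamma/2\}$, the first three derivatives of the norm and of the normalization map are bounded in terms of $\gamma$ alone. The map $V\mapsto VV^\top$ is quadratic, and $\|V_1V_2^\top\|_F\le\|V_1\|_F\|V_2\|_F$. On the unit ball, the $i$-th derivative of $v\mapsto v^{\otimes M}$ has norm at most $M^i$, and this map occurs only when $\xi=1$. Finally, $\|D_{t,j}\|\le1$, so $g_\xi$ is evaluated only on the ball of radius $3r$ in $\mathbb R^T$. The chain and product rules give the claim. ∎

**Lemma A.3 (Lifting).** *Let $(g_0,g_1)$ be a chain of length $T$, and let $p\in(0,1]$, $r\ge1$, and $\zeta>0$. There are an even integer $M$, a finite set $Z$, a loss $f\colon\mathbb R^d\times Z\to\mathbb R$ that is $C^\infty$ in $x$, and distributions $(\mathcal D_\theta)_{\theta\in\{0,1\}^k}$ on $Z$ with the following properties.*

*(a) Each example $z$ has a type $\xi\in\{0,1\}$, which is Bernoulli$(p)$ under every $\mathcal D_\theta$. The remainder*
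$$\rho_z(x):=f(x;z)-\chi_r(x)\,g_\xi(U^\top x)$$
*satisfies, for all $\theta$, all $x$, and all unit vectors $h$,*
$$\mathbb E[\rho_z(x)\mid\xi]=0,\qquad\mathbb E\|\nabla\rho_z(x)\|^2\le\zeta^2,\qquad\mathbb E\|\nabla^2\rho_z(x)h\|^2\le\zeta^2.$$

*(b) Let $\theta$ be uniform. The output $\hat x$ of any learner that uses at most $T/(160p)$ examples satisfies, with probability at least $3/4$,*
$$\|\hat x\|>2r\quad\text{or}\quad|\langle u_T,\hat x\rangle|\le1/2.\tag{A.3}$$

*Proof.* Put $n:=\lfloor T/(160p)\rfloor$ and $\delta:=1/(100(n+1))$. We may assume that the learner uses exactly $n$ examples. We will choose $q_0\in(0,1)$ first and $M$ afterwards, and we set $q_1:=M^{-8}$.

*Step 1: Accuracy at a fixed point.* Fix $\theta$ and $\xi$, and let $E$ contain each index independently with probability $q_\xi$. By Lemma A.2(a),
$$S_{\xi,E}(x):=G_\xi(P_Ex,e_E)-g_\xi(U^\top x)=G_\xi(P_Ex,e_E)-G_\xi(Px,u_1).$$
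Fix $x$ with $\|x\|\le3r$ and a unit vector $h$. Let $b_E$ and $A_E$ be the gradient and Hessian of $G_\xi$ in its first argument at $(P_Ex,e_E)$. Let $b$ and $A$ be the same quantities at $(Px,u_1)$. Then
$$\nabla S_{\xi,E}(x)=P_E(b_E-b)+(P_E-P)b,$$
$$\nabla^2S_{\xi,E}(x)h=P_E(A_E-A)P_Eh+P_EA(P_E-P)h+(P_E-P)APh.$$
By Lemma A.2(b) and the mean value theorem, each of $|S_{\xi,E}(x)|$, $\|b_E-b\|$, and $\|A_E-A\|$ is at most
$$BM^{3\xi}\big(\|(P_E-P)x\|+\xi\|e_E-u_1\|\big).$$
The vectors $x$, $h$, $b$, and $APh$ do not depend on $E$, so Lemma A.1 applies to them. Consequently, each of $|S_{\xi,E}(x)|$, $\|\nabla S_{\xi,E}(x)\|$, and $\|\nabla^2S_{\xi,E}(x)h\|$ has root mean square at most
$$BM^{3\xi}\big(3r+2+\xi\sqrt{2M}\big)\sqrt{q_\xi}.\tag{A.4}$$

For $\xi=0$, (A.4) does not depend on $M$ and tends to zero with $q_0$. For $\xi=1$, it tends to zero as $M\to\infty$. The cutoff $\chi_r$ vanishes for $\|x\|\ge3r$, and its first two derivatives are bounded by a universal constant. We can therefore fix $q_0$ so that, for all sufficiently large $M$,
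$$\mathbb E\|\nabla(\chi_rS_{\xi,E})(x)\|^2\le\delta\zeta^2,\qquad\mathbb E\|\nabla^2(\chi_rS_{\xi,E})(x)h\|^2\le\delta\zeta^2\tag{A.5}$$
for all $\theta$, $\xi$, $x\in\mathbb R^d$, and unit $h$.

*Step 2: The distribution.* To sample from $\mathcal D_\theta$, draw $\xi\sim{\rm Bernoulli}(p)$ and then proceed as follows.

- With probability $1-\delta$, draw $E$ as in Step 1 and output the *ordinary* example $z=(\xi,E,(\theta_i)_{i\notin E})$. Its loss is
$$f(x;z):=\chi_r(x)\,G_\xi(P_Ex,e_E).$$
- With probability $\delta$, output the *correcting* example $z=(\xi,\theta)$. Its loss is
$$f(x;z):=\chi_r(x)\Big(g_\xi(U^\top x)-\frac{1-\delta}\delta\,\mathbb E_E[S_{\xi,E}(x)]\Big).$$

In both cases, the loss is determined by $z$. By construction, $\mathbb E[\rho_z(x)\mid\xi]=0$. By (A.5) and Jensen's inequality, both second moments in (a) are at most
$$\Big(1-\delta+\frac{(1-\delta)^2}\delta\Big)\delta\zeta^2\le\zeta^2.$$
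This proves (a).

*Step 3: The last direction stays hidden.* With probability at least $99/100$, all $n$ examples are ordinary. By Markov's inequality, with probability at least $9/10$, at most $T/16$ of them have type $1$. Condition on the types and on these two events, all of which are independent of $\theta$.

Let $I$ be the set of bits erased in every example. Each index belongs to $I$ independently, with probability at least
$$q_0^nq_1^{T/16}=q_0^nM^{-T/2}.$$
Given the examples and the learner's randomness, $\hat x$ is fixed, and the bits of $\theta$ in $I$ are independent and uniform. Let $\Sigma$ be the conditional expectation of $u_Tu_T^\top$, and let $\theta'$ be a conditionally independent copy of $\theta$. Since $k=M^T$, (A.2) gives
$$\|\Sigma\|_F^2=\mathbb E\big[\langle u_T(\theta),u_T(\theta')\rangle^2\big]=\Big(\frac{1+e^{-2}}2\Big)^{|I|}\le(4/5)^{2|I|}.$$
If $\|\hat x\|\le2r$, Markov's inequality therefore bounds the conditional probability of $|\langle u_T,\hat x\rangle|>1/2$ by $16r^2(4/5)^{|I|}$. Averaging over $I$, we find that (A.3) fails with probability at most
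$$\frac1{100}+\frac1{10}+16r^2\exp\Big(-\frac{q_0^nM^{T/2}}5\Big).$$
This is below $1/4$ for large $M$. ∎

The statistical terms follow from the usual two-point argument.

**Lemma A.4.** *Let $0<a\le L$ and $s>0$. On $\mathbb R$, take $f(x;z)=a(x-z)^2/2$ with $z\sim\mathcal N(\pm s,\sigma^2/a^2)$. Both problems satisfy (C1), (C2), (A3), and (A4). They have $|x^\star|=s$ and initial gap $as^2/2$. If $n\le\sigma^2/(4a^2s^2)$, then every learner satisfies, on one of the two problems,*
$$\mathbb E|F'(\hat x)|\ge as/4,\qquad\mathbb E[F(\hat x)]-\inf F\ge as^2/8.$$

*Proof.* The stated conditions are immediate. The Kullback–Leibler divergence between the two laws of the sample is $2na^2s^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, on one of the problems, $\hat xx^\star\le0$ with probability at least $1/4$. On that event, $|\hat x-x^\star|\ge s$. ∎

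### A.2 Convex expected loss

*Proof of Theorem 3.1(i).* The upper bounds are (1.1) and (1.2). Lemma A.4 with $s=R$ gives the term $\sigma^2/\epsilon^2$ when $a=8\epsilon/R$, and the term $\sigma^2R^2/\epsilon^2$ when $a=16\epsilon/R^2$. It remains to prove the terms involving $L$.

*The instance.* We use Nesterov's chain [13], with a weak first link as in [5] and flattened links as in [16]. Let $\gamma:=1/(24T)$. Choose an even $C^\infty$ function $\psi$ with $0\le\psi''\le1$ that vanishes on $[-2\gamma,2\gamma]$ and has $\psi''=1$ outside $[-3\gamma,3\gamma]$. Then
$$\psi(s)\ge\frac12\Big(|s|-\frac1{8T}\Big)_+^2.\tag{A.6}$$
Define
$$g(y):=\frac1T\psi(1-y_1)+\sum_{t=2}^T\psi(y_{t-1}-y_t).$$
This function is convex, nonnegative, and $4$-smooth, and it vanishes at $\mathbf 1=(1,\dots,1)$. The pair $(0,g)$ is a chain of width $\gamma$.

Let $r:=\sqrt T$. For $\|x\|\le3r$, we have $\|U^\top x-\mathbf 1\|\le4r$, so $g(U^\top x)\le32r^2$ and $\|\nabla g(U^\top x)\|\le16r$. The first two derivatives of $\chi_r$ are $O(1/r)$ and $O(1/r^2)$. Thus the Hessian of $\chi_r(x)g(U^\top x)$ is bounded everywhere by a universal constant $C_0\ge1$.

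Apply Lemma A.3 with $p=1$ and $\zeta\le1$, and add $4C_0\omega_r$ to every loss. The expected loss is
$$F(x)=\chi_r(x)g(U^\top x)+4C_0\omega_r(x).$$
For $\|x\|\le2r$, both terms have positive semidefinite Hessians. For $\|x\|\ge2r$, the Hessian of the second term is at least $C_0I$. Hence, $F$ is convex and $5C_0$-smooth. Its minimum value $0$ is attained at $x^\star=U\mathbf 1$, and $\|x^\star\|=r$.

By Lemma A.3(a), the gradient variance is at most $\zeta^2$. Moreover, $\mathbb E\|\nabla^2f(x;z)h\|^2\le\ell^2$ for unit $h$, where $\ell:=5C_0+1$. Integration along a segment and Jensen's inequality give (A3) with constant $\ell$.

*Points satisfying (A.3).* We claim that every such point $x$ satisfies
$$F(x)\ge\frac1{128T},\qquad\|\nabla F(x)\|\ge\frac1{384T^{3/2}}.\tag{A.7}$$
We use the convexity inequality $\|\nabla F(x)\|\ge F(x)/\|x-x^\star\|$.

Suppose first that $s:=\|x\|/r>2$. Then $F(x)\ge r^2(s-3/2)^2/2$ and $\|x-x^\star\|\le(s+1)r$. Thus $F(x)\ge r^2/8$ and $\|\nabla F(x)\|\ge r/24$, which imply (A.7).

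Otherwise, $F(x)\ge g(y)$ for $y=U^\top x$, and $y_T\le1/2$. If $1-y_1\ge1/4$, then (A.6) gives $g(y)\ge1/(128T)$. If not, then $T\ge2$ and $y_1-y_T\ge1/4$. Jensen's inequality and (A.6) give
$$g(y)\ge(T-1)\,\psi\Big(\frac1{4(T-1)}\Big)\ge\frac1{128T}.$$
Since $\|x-x^\star\|\le3\sqrt T$, (A.7) follows.

*Scaling.* Replace $f(x;z)$ by $(L\tau^2/\ell)f(x/\tau;z)$, where $\tau:=R/\sqrt T$, and choose $\zeta:=\min\{1,\sigma\ell/(L\tau)\}$. Then (C1), (C2), (A1), and (A3) hold. By Lemma A.3(b) and (A.7), a learner using at most $T/160$ examples has, with probability at least $3/4$,
$$\|\nabla F(\hat x)\|\ge\frac{LR}{384\ell T^2},\qquad F(\hat x)-\inf F\ge\frac{LR^2}{128\ell T^2}.$$
Take $T=\lfloor\sqrt{LR/(768\ell\epsilon)}\rfloor$ for the gradient norm and $T=\lfloor\sqrt{LR^2/(256\ell\epsilon)}\rfloor$ for the excess risk. For small $c$, we have $T\ge1$. The expected error is at least $3\epsilon/2$ on average over $\theta$, and hence for some $\theta$. The sample complexity therefore exceeds $T/160$. ∎

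### A.3 Nonconvex expected loss

*Proof of Theorem 3.1(ii).* The upper bounds are (1.3).

*The chain.* We adapt the chain of [4] and the smooth progress indicator of [2]. Let $\Psi\colon\mathbb R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$, and equal to $1$ on $[1,\infty)$. Put $\Phi(s):=2+\arctan s$ and $y_0:=1$. Define
$$Q(s,s'):=\Psi(-s)\Phi(-s')-\Psi(s)\Phi(s'),\qquad g(y):=\sum_{t=1}^TQ(y_{t-1},y_t).$$
We have $|Q|\le4$. The first and second derivatives of $Q$ are bounded, as are $s\,\partial_sQ$ and $s'\partial_{s'}Q$. The Hessian of $g$ is tridiagonal. Thus, for a universal constant $C_1$,
$$|g|\le4T,\quad\|\nabla g\|\le C_1\sqrt T,\quad\|\nabla^2g\|\le C_1,\quad|\langle y,\nabla g(y)\rangle|\le C_1T.\tag{A.8}$$

Both partial derivatives of $Q$ are nonpositive. If $|y_T|\le1/2$, let $t$ be the first index with $|y_t|<1$. Then $|y_{t-1}|\ge1$, so
$$\|\nabla g(y)\|\ge-\partial_tg(y)\ge\frac1{1+y_t^2}\ge\frac12.\tag{A.9}$$

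Let $\Gamma\colon\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1/4,1/4]$, and equal to $1$ outside $(-1/2,1/2)$. For $p\in(0,1]$, set
$$\Xi(y):=\sum_{t=1}^T\Psi\Big(1-\sum_{i\ge t}\Gamma(y_i)^2\Big)Q(y_{t-1},y_t),\qquad g_\xi:=g+\Big(\frac\xi p-1\Big)\Xi.$$
On the support of the $t$-th summand of $\Xi$, we have $|y_{t-1}|\ge1/2$ and $\sum_{i\ge t}\Gamma(y_i)^2\le1/2$. These closed supports are therefore pairwise disjoint. On the $t$-th support, the function $\sum_{i\ge t}\Gamma(y_i)^2$ has gradient norm at most $2\sup|\Gamma'|$ and a bounded diagonal Hessian. Hence, $\Xi$ and its first two derivatives are bounded by universal constants.

Suppose that $|y_i|\le1/4$ for all $i>j$. The links with $t\ge j+2$ then vanish. Link $j+1$ has coefficient $\xi/p$ in $g_\xi$, and the coefficients of the earlier links do not depend on $y_{j+1},\dots,y_T$. Thus $(g_0,g_1)$ is a chain of width $1/4$.

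*The instance.* Let $r:=C_2T$ for a sufficiently large universal constant $C_2$. Apply Lemma A.3 with $\zeta\le1$, and add $\omega_r$ to every loss. Then
$$F(x)=\chi_r(x)g(U^\top x)+\omega_r(x),$$
$$f(x;z)=F(x)+\Big(\frac\xi p-1\Big)\chi_r(x)\,\Xi(U^\top x)+\rho_z(x).$$
By (A.8), $F(0)-\inf F\le8T$. We have $\mathbb E(\xi/p-1)^2=(1-p)/p$, and $\rho_z$ has mean zero given $\xi$. Consequently, there is a universal constant $C\ge1$ such that $F$ is $C$-smooth and, for unit $h$,
$$\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le C^2\frac{1-p}p+\zeta^2,\qquad\mathbb E\|\nabla^2f(x;z)h\|^2\le\frac{C^2}p.\tag{A.10}$$

*Points satisfying (A.3).* We claim that $\|\nabla F(x)\|\ge1/8$ at every such point.

If $\|x\|>2r$, then $\|\nabla\omega_r(x)\|\ge r/2$. The gradient of the other term of $F$ is $O(\sqrt T)$, so the claim holds for large $C_2$.

If $\|x\|\le2r$, write $\nabla F(x)=U\nabla g(y)+\nabla\omega_r(x)$ with $y=U^\top x$. The vector $\nabla\omega_r(x)$ is a nonnegative multiple of $x$ and vanishes for $\|x\|\le r$. When it is nonzero, taking the inner product with $x/\|x\|$ and using (A.8) gives
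$$\|\nabla\omega_r(x)\|\le\|\nabla F(x)\|+C_1T/r\le\|\nabla F(x)\|+1/8.$$
In either case, (A.9) yields $1/2\le\|\nabla g(y)\|\le2\|\nabla F(x)\|+1/8$, which proves the claim.

*Scaling.* Put $a:=16\epsilon$, replace $f(x;z)$ by $a\tau f(x/\tau;z)$, and choose
$$\frac1p:=1+\frac{\sigma^2}{2C^2a^2},\qquad\zeta^2:=\min\Big\{1,\frac{\sigma^2}{2a^2}\Big\}.$$
Then (C2) holds by (A.10), and (A2) holds with $T:=\lfloor\Delta/(8a\tau)\rfloor$. If $T\ge1$, Lemma A.3(b) shows that every learner using at most $T/(160p)$ examples has, for some $\theta$,
$$\mathbb E\|\nabla F(\hat x)\|\ge\frac34\cdot\frac a8>\epsilon.$$

Without (A3), take $\tau:=Ca/L$, so that (C1) holds. For small $c$, we have $T\ge1$, and
$$N_{\rm grad}>\frac T{160p}=\Omega\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big).$$

With (A3), take $\tau:=Ca/(L\sqrt p)$. Then (C1) holds, and (A3) follows from (A.10). If $T\ge1$, we obtain
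$$N_{\rm grad}=\Omega\Big(\frac{L\Delta}{\epsilon^2\sqrt p}\Big)=\Omega\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\frac\sigma\epsilon\Big)\Big).\tag{A.11}$$
Lemma A.4, with curvature $L$ and $s=8\epsilon/L$, also gives $N_{\rm grad}>\sigma^2/(256\epsilon^2)$. Since $N_{\rm grad}$ is an integer, it follows that $N_{\rm grad}=\Omega(1/p)$. If $T=0$, then $L\Delta/(\epsilon^2\sqrt p)=O(1/p)$, so (A.11) holds in this case as well. Combining (A.11) with the bound from Lemma A.4 completes the proof. ∎

### A.4 Uniformly bounded noise

*Proof of Theorem 3.1(iii).* Let $F_j(x):=\mathbb E[f_j(x;z)]$. This function is $\lambda_j$-strongly convex, and we denote its minimizer by $x_j^\star$. Put
$$s(z):=\sup_x\|\nabla f(x;z)-\nabla F(x)\|,$$
so that $\mathbb E[s(z)^2]\le\sigma^2$. The difference $f_j(\cdot;z)-F_j$ is $s(z)$-Lipschitz. Hence, almost surely, all the objectives in Algorithm 1 are continuous and coercive. Their minimizers exist and can be selected measurably.

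*Inner loop.* Fix $j$ and put $V_t:=\mathbb E\|x_t-x_j^\star\|^2$. Since $\nabla f_j(x_1;z_0)=0$, we have $\|\nabla F_j(x_1)\|\le s(z_0)$. Therefore, $V_1\le\sigma^2/\lambda_j^2$.

Let $h_t:=\nabla f_j(y_t;z_t')$ and $g_t:=\nabla f_j(y_t;z_t)$. The optimality condition for $y_t$ is $y_t=x_t-\eta_th_t$. By monotonicity of $\nabla F_j$, it implies
$$\|y_t-x_j^\star\|\le\|x_t-x_j^\star\|+\eta_ts(z_t'),$$
so all the expectations below are finite. Expanding the square gives
$$\|x_{t+1}-x_j^\star\|^2=\|x_t-x_j^\star\|^2-2\eta_t\langle g_t,y_t-x_j^\star\rangle-\|x_t-y_t\|^2+\eta_t^2\|g_t-h_t\|^2.$$

The example $z_t$ is independent of $(y_t,h_t)$. Hence,
$$\mathbb E\langle g_t,y_t-x_j^\star\rangle=\mathbb E\langle\nabla F_j(y_t),y_t-x_j^\star\rangle\ge\lambda_j\mathbb E\|y_t-x_j^\star\|^2,$$
$$\mathbb E\|g_t-h_t\|^2=\mathbb E\|g_t-\nabla F_j(y_t)\|^2+\mathbb E\|h_t-\nabla F_j(y_t)\|^2\le2\sigma^2.$$
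The last inequality uses (A4), because $y_t$ depends on $z_t'$.

For $\alpha>0$ and any vectors $v,v'$, we have $\alpha\|v\|^2+\|v'\|^2\ge\frac\alpha{1+\alpha}\|v+v'\|^2$. Applying this with $\alpha=2\eta_t\lambda_j=2/t$, $v=y_t-x_j^\star$, and $v'=x_t-y_t$ yields
$$V_{t+1}\le\frac t{t+2}V_t+\frac{2\sigma^2}{\lambda_j^2t^2}.$$
Since $(t+1)(t+2)\le6t^2$, induction gives $V_t\le12\sigma^2/(\lambda_j^2t)$. Thus
$$\mathbb E\|c_{j+1}-x_j^\star\|\le\frac{\sqrt{12}\,\sigma}{\lambda_j\sqrt m}.\tag{A.12}$$

*Outer loop.* We argue as in [1, 8]. Put $F_{-1}:=F$, $x_{-1}^\star:=x^\star$, and $d_j:=\|c_j-x_{j-1}^\star\|$, so that $d_0\le R$. The point $x_j^\star$ is the image of $c_j$ under the proximal map of $F_{j-1}/\lambda_j$. This map is firmly nonexpansive and fixes $x_{j-1}^\star$, so
$$\|x_j^\star-x_{j-1}^\star\|^2+\|x_j^\star-c_j\|^2\le d_j^2.$$
It follows that $\|x_J^\star-c_i\|\le\sum_{j=i}^Jd_j$. Since $\nabla F(x_J^\star)=-\sum_{i=0}^J\lambda_i(x_J^\star-c_i)$ and $L\le\lambda_J$, we obtain
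$$\|\nabla F(c_{J+1})\|\le2\sum_{j=0}^J\lambda_jd_j+\lambda_Jd_{J+1}.$$
Taking expectations and using (A.12) gives
$$\mathbb E\|\nabla F(c_{J+1})\|\le2\lambda R+\frac{(4J+1)\sqrt{12}\,\sigma}{\sqrt m}\le\epsilon.$$
The algorithm draws $(J+1)(2m-1)=O(J+J^3\sigma^2/\epsilon^2)$ examples. ∎
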